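# The Price of Collusion in Fair Distribution of Resources without Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

The FEDoR mechanism distributes $k$ goods per round among $n$ players without payments. It tests that each player's reports are uniformly distributed and gives the best goods to the highest reports. We ask how well an honest player can be protected when the others coordinate their reports while each still passes the test. We keep the setting of FEDoR: independent uniform values, simultaneous reports, a perfect test, and decisions that depend only on the tested reports of the current round.

With one good and $n\to\infty$, a coalition can take half of an honest player's utility under FEDoR. A lottery among the high reports reduces the lost fraction to order $n^{-1/2}$. We prove that, for every fixed number of goods, the smallest lost fraction over all decision functions is $\Theta(n^{-2/3})$. The mechanism attaining this order keeps the fairness and truthfulness properties of FEDoR. We also give bounds for arbitrary $k$ and weights. For one good, we find the optimal exponent for a family of bounded value distributions.

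## Introduction

A mechanism without payments can keep players from exaggerating by checking how often they claim a high value. Christoforou, Fernández Anta and Santos [1] built FEDoR on this idea. Values are normalized to be uniform on $[0,1]$, and a goodness of fit (GoF) test is applied to each player. Reports that fail are replaced by random ones, and the goods are assigned in order of report.

A central lemma of [1] says that a player's utility does not depend on the strategies of the others. It relies on those strategies being independent. The GoF test cannot enforce independence, because it looks at one player at a time. This raises the question that we answer here.

*If the test is kept and the decision function can be chosen freely, how much utility can an honest player be guaranteed against coordinated opponents?*

**Motivating example.** Suppose that $n$ advertisers compete for one slot, and that one agency bids for $m=n-1$ of them. In each round the agency gives its most interested client a report uniform on $[1-1/m,1]$. Its other clients get reports uniform on $[0,1-1/m]$. Each client's reports are exactly uniform, so even a perfect test accepts them.

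The remaining advertiser now wins with probability $1/(2m)$ instead of $1/n$. The clients obtain total utility $\frac{m}{m+1}(1-\frac1{2m})$. For $n\ge4$ this exceeds the $\frac m{m+2}$ that they obtain honestly.

**Previous and Related Work.** FEDoR is a linking mechanism in the sense of Jackson and Sonnenschein [2]. Ball and Kattwinkel [3] and Blanchard and Jaillet [4] bound the loss caused by having finitely many decisions to link. The loss studied here remains when the number of rounds is infinite.

Guarantees against arbitrary opponents were studied by Gorokh, Banerjee and Iyer [5]. For uniform values and equal shares, the dynamic max-min rule analyzed by Fikioris, Banerjee and Tardos [6] guarantees a $1-O(n^{-1/2})$ fraction of a player's ideal utility.

The closest model is that of Lin, Banerjee, Fikioris and Tardos [7]. They combine individual budgets of binary requests with a fixed allocation rule, designed to resist correlated requests. They guarantee about half of the ideal utility for arbitrary value distributions, and show that this is tight for their format. Prices that depend on the other players' requests raise the factor to $0.625$ [8]. We fix the value distribution and optimize over all decision functions.

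Mechanisms that monitor *joint* behavior can guarantee the full efficient utility as the number of rounds grows. Escobar and Toikka [9] test each player conditionally on the reports of the others. Csóka, Liu, Rodivilov and Teytelboym [10] keep accounts between pairs of players (see also [11]). Our lower bound shows that, for fixed $k$ and large $n$, individual tests with a fixed decision function cannot match these mechanisms.

Xu et al. [12] observe that collusion preserving the marginals escapes individual audits in auctions. Our computation for FEDoR itself follows the classical bounds for order statistics of dependent variables [13, 14]. Our mechanism uses the Stein equation of the binomial distribution [15]. To our knowledge, the optimal guarantee under individual tests has not been determined before for uniform values.

**Contributions.** Let $W$ be the total weight of the goods and $\bar k$ their weighted average rank. In the setting of FEDoR we obtain the following.

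- We compute the exact guarantee of FEDoR, and characterize the weights for which collusion cannot hurt an honest player (Theorem 1).
- We construct a mechanism, Cascade, that guarantees $\frac Wn\bigl(1-O(n^{-2/3}+\bar k/n)\bigr)$. It is truthful for each individual player, and fair under independent strategies (Theorem 2).
- We prove a matching bound for all decision functions. For fixed $k$, the optimal relative loss due to collusion is therefore $\Theta(n^{-2/3})$ (Theorem 3).
- Suppose instead that there is one good, and that the value at quantile $1-x$ is $1-\Theta(x^\gamma)$ with $\gamma>1/2$. Then the optimal exponent is $2\gamma/(2\gamma+1)$ (Theorem 4).
- For fixed $n$ and weights and a known number $R$ of rounds, quotas can replace the perfect test. The total utility guaranteed by Cascade drops by only $O(\sqrt R)$ (Theorem 5).

Section Analysis contains the model, the mechanism and the proofs. Section Discussion describes the limitations of the results.

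## Analysis

### Model

**Definition 1 (Setting).** There are $n\ge2$ risk-neutral players, and we write $m=n-1$. In each round:

1. There are $k<n$ goods, with weights $w_1\ge\dots\ge w_k>0$. We set $w_j=0$ for $j>k$.
2. Player $i$ privately observes a type $\theta_i$, uniform on $[0,1]$ and independent across players and rounds. She receives at most one good, and good $j$ gives her utility $\theta_iw_j$.
3. The players report simultaneously. If the reports of player $i$ are uniformly distributed, her *tested report* $v_i$ is her report. Otherwise $v_i$ is a fresh uniform value.
4. A measurable *decision function* $g$ maps $v=(v_1,\dots,v_n)$ to a lottery over assignments of the goods.

Step 3 is the perfect GoF test of [1]. As in the analysis there, replacement values are treated as truly random. Let $y_i(v)$ be the expected weight that $g$ gives to player $i$, and put
$$W=\sum_jw_j,\qquad \bar k=\frac1W\sum_jjw_j,\qquad u^*=\frac Wn\Bigl(1-\frac{\bar k}{n+1}\Bigr).$$
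The $j$th largest type has mean $1-j/(n+1)$. Hence $nu^*$ is the maximum expected social utility, and FEDoR gives each player $u^*$ when all are honest.

The opponents of player $i$ may share their types and their randomness, but they do not see $\theta_i$ before reporting. Whatever they do, $v_{-i}$ is independent of $\theta_i$ and has uniform marginals. Conversely, they can produce every law with uniform marginals. We call such a law an *attack* on $i$.

**Definition 2 (Guarantee).** The guarantee of a decision function $g$ is
$$G(g)=\min_i\ \inf_{\text{attacks on }i}\ \mathrm E\bigl[\theta_i\,y_i(\theta_i,v_{-i})\bigr].$$
The optimal guarantee is $G^*=\sup_gG(g)$. The *price of collusion* is $1-G^*/u^*$.

Honest reporting is itself an attack, so $G^*\le u^*$. We also want to preserve two properties from [1].

- *Fairness.* If the players use independent strategies, honest or not, each receives each good with probability $1/n$.
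- *Truthfulness.* For a player acting alone, honesty maximizes expected utility whatever the others do. Here we allow the others to coordinate.

### The Cascade Mechanism

We first explain the idea for one good of weight 1. Consider a uniform lottery among the reports above $1-\delta$, where $\lambda=m\delta$ is a positive integer. The number $M$ of opponents in the lottery has mean $\lambda$ under every attack. Since $1/(M+1)$ is convex, the worst attack makes $M=\lambda$ always. The guarantee is
$$\frac1m\Bigl(1-\frac\delta2\Bigr)\frac{\lambda}{\lambda+1}.$$
The relative loss has order $\lambda/n+1/\lambda$, which is at best $n^{-1/2}$. The term $1/\lambda$ is the benefit that an honest player normally draws from the fluctuations of $M$. The coalition removes this benefit.

Cascade makes the benefit depend on a larger count, whose relative fluctuations are smaller. Players exchange small amounts of winning probability across the threshold. These exchanges replace a function of $M$ by its average given the count in an interval twice as long.

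An exchange between intervals holding about $\lambda$ players needs a reserve of probability of roughly $\lambda^{-1/2}$. The reserve goes to values about $\lambda/n$ below the top, so it costs roughly $\sqrt\lambda/n$. We start with about $n^{1/3}$ players and double until $\sqrt\lambda/n$ meets $1/\lambda$, which happens at $\lambda=n^{2/3}$.

**Parameters.** Fix integers $L\ge0$ and $\lambda_L\ge1$. For the levels $\ell=0,\dots,L$, set
$$\lambda_\ell=2^{L-\ell}\lambda_L,\quad \delta_\ell=\frac{\lambda_\ell}m,\quad q_\ell=1-\delta_\ell,\quad d_\ell=\Bigl\lceil4\sqrt{(\ell+1)\lambda_\ell}\Bigr\rceil,\quad \kappa_\ell=\frac{16d_\ell}{\lambda_\ell^2}.$$
Level $\ell$ distributes probability $\alpha_\ell$, where
$$\alpha_\ell=32\lambda_\ell\kappa_{\ell+1}=\frac{2048\,d_{\ell+1}}{\lambda_\ell}\quad(\ell<L),\qquad \alpha_L=1-\sum_{\ell<L}\alpha_\ell .$$
The parameters are *admissible* if $\delta_0\le1$, $q_0\ge1/2$, $\alpha_L\ge1/2$, and $d_\ell\le\lambda_\ell/4$ for all $\ell$. In that case $n>\lambda_\ell\ge256$. Since $2d_{\ell+1}\ge d_\ell$, we also have $\alpha_0\le\dots\le\alpha_L$.

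**Tables.** Define
$$\varphi(t)=\begin{cases}4-4t&0\le t\le1/2,\\ 1/t&t\ge1/2,\end{cases}\qquad s_\ell(c)=\frac{\varphi(c/\lambda_\ell)}{\lambda_\ell},\qquad f_\ell(x)=\lambda_\ell s_\ell(x+1).$$
The function $\varphi$ is convex and decreasing, and its derivative is $16$-Lipschitz. The product $t\varphi(t)$ is nondecreasing and at most $1$. Thus $s_\ell(c)$ is a bounded version of the lottery share $1/c$.

We use two linear operators on functions of a nonnegative integer.

- $BF(x)=\mathrm E\,F(X)$, where $X\sim\mathrm{Bin}(x,1/2)$.
- $T_\ell F$ equals $F$ on the window $|x-\lambda_\ell|\le d_\ell$. It continues affinely on each side, with the first and last slopes of $F$ in the window.

Put $H_{L+1}=0$ and, for $\ell=L,\dots,0$,
$$F_\ell=\alpha_\ell q_\ell f_\ell+BH_{\ell+1},\qquad H_\ell=T_\ell F_\ell-A_\ell, \tag{1}$$
where $A_\ell$ is the affine function that agrees with $F_\ell$ at $\lambda_\ell$ and $\lambda_\ell+1$.

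Finally, let $\pi_M(j)=2^{-M}\binom Mj$. For $\ell<L$ and $1\le J\le M$, define
$$b_{\ell,M}(J)=\frac{2}{J\pi_M(J)}\sum_{j<J}\pi_M(j)\bigl(BH_{\ell+1}(M)-H_{\ell+1}(j)\bigr). \tag{2}$$

> **Algorithm 1 (Cascade shares for tested reports $v$).**
> Let $S_\ell=\{i:v_i>1-\delta_\ell\}$ and $c_\ell=|S_\ell|$. For each level $\ell$:
>
> 1. Give $\alpha_\ell s_\ell(c_\ell)$ to every player in $S_\ell$.
> 2. If $\ell<L$ and $1\le c_{\ell+1}<c_\ell\le2\lambda_\ell$, every player in $S_\ell\setminus S_{\ell+1}$ passes the amount $b_{\ell,c_\ell-1}(c_{\ell+1})/(q_\ell\lambda_\ell)$ to every player in $S_{\ell+1}$. The amount may be negative.
> 3. Divide the remainder $\alpha_\ell(1-c_\ell s_\ell(c_\ell))$ equally among all $n$ players.
>
> Let $p_i^\ell(v)$ be the resulting share of player $i$ at level $\ell$. Return $p_i(v)=\sum_\ell p_i^\ell(v)$.

With one good, player $i$ receives it with probability $p_i(v)$. With several goods we combine several such vectors, as described in the proof of Theorem 2.

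### Formal Analysis

We start with FEDoR itself. Let $\hat w$ be the greatest convex function on $[0,m]$ with $\hat w(j)\le w_{j+1}$ for $j=0,\dots,m$.

**Theorem 1 (Guarantee of FEDoR).** *We have*
$$G(\mathrm{FEDoR})=\int_0^1(1-x)\,\hat w(mx)\,dx .$$
*This equals $u^*$ if and only if $k=n-1$ and $w_j$ is proportional to $n-j$.*

*Proof.* Let $K(x)$ be the number of opponents with tested report above $1-x$. Under every attack $\mathrm EK(x)=mx$. Ties with the honest player have probability zero, so at type $1-x$ she receives weight $w_{K(x)+1}$. By Jensen's inequality its mean is at least $\hat w(mx)$.

For equality, let $0=j_0<\dots<j_a=m$ be the endpoints and breakpoints of $\hat w$. Split the opponents uniformly at random into groups of sizes $j_t-j_{t-1}$. All members of group $t$ report $1-X_t$, where $X_t$ is uniform on $[j_{t-1}/m,j_t/m]$. Every opponent then has a uniform marginal. For $x$ in that interval, $K(x)\in\{j_{t-1},j_t\}$, so the mean weight is exactly $\hat w(mx)$.

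The value $u^*$ corresponds to $K(x)\sim\mathrm{Bin}(m,x)$, which has full support for $0<x<1$. For this law, equality holds exactly when $j\mapsto w_j$ is affine on $\{1,\dots,n\}$. Since $w_n=0<w_1$, this is the stated condition. ∎

For $k$ goods of weight 1, the guarantee is $\frac k{2m}-\frac{k^2}{6m^2}$. This is $(\frac12+o(1))u^*$ when $k=o(n)$. For nine players and weights $(3,2,1)$, as in the simulations of [1], the guarantee is $63/128$, while $u^*=5/9$.

We now analyze Cascade. In Lemmas 1–5 the parameters are admissible. We write $\Delta^2F(x)=F(x+1)-2F(x)+F(x-1)$ for $x\ge1$.

**Lemma 1.** *Fix a level $\ell$, and write $\lambda=\lambda_\ell$.*

*(a) The second differences of $F_\ell$ and $H_\ell$ lie in $[0,16/\lambda^2]$.*

*(b) $H_\ell$ is $\kappa_\ell$-Lipschitz, and $0\le H_\ell(x)\le8(x-\lambda)(x-\lambda-1)/\lambda^2$.*

*(c) $0\le F_\ell(x)-T_\ell F_\ell(x)\le16\lambda^{-2}(x-\lambda)^2\,\mathbf 1\{|x-\lambda|>d_\ell\}$.*

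*Proof.* We use three facts. First, $0\le\Delta^2f_\ell\le16/\lambda^2$. Second, conditioning on two coin tosses gives
$$\Delta^2(BF)(x)=\tfrac14\,\mathrm E\,\Delta^2F(X+1),\qquad X\sim\mathrm{Bin}(x-1,1/2).$$
Third, $T_\ell$ keeps the second differences at $|x-\lambda|<d_\ell$ and sets the others to zero.

Since $\lambda_{\ell+1}=\lambda/2$, downward induction in (1) places the second differences of $F_\ell$ and $H_\ell$ in $[0,16(\alpha_\ell+\dots+\alpha_L)/\lambda^2]$. This proves (a).

The function $H_\ell$ vanishes at $\lambda$ and $\lambda+1$. Each of its slopes is, up to sign, a sum of at most $d_\ell$ nonzero second differences. This gives the Lipschitz bound. Comparing $H_\ell$ with $(x-\lambda)(x-\lambda-1)/2$, whose second difference is $1$, gives the rest of (b).

At distance $t\ge1$ outside the window, $F_\ell-T_\ell F_\ell$ is a sum of second differences of $F_\ell$ with coefficients $1,\dots,t$. Since $t(t+1)/2\le(x-\lambda)^2$, we obtain (c). ∎

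The next lemma describes the effect of the exchanges. It is the binomial Stein equation, and we include its short proof.

**Lemma 2.** *Let $\ell<L$, $H=H_{\ell+1}$ and $b=b_{\ell,M}$. Then $|b|\le\kappa_{\ell+1}$, and for $0\le J\le M$,*
$$\tfrac12\bigl[(M-J)\,b(J+1)-J\,b(J)\bigr]=BH(M)-H(J),$$
*where terms with coefficient zero are omitted.*

*Proof.* Write $\pi=\pi_M$. Multiply the claimed identity by $\pi(J)$ and use $(M-J)\pi(J)=(J+1)\pi(J+1)$. The left side becomes the difference of two consecutive sums in (2), which is the right side. The cases $J=0$ and $J=M$ hold because the empty sum and the full sum both vanish.

For the bound, the sum in (2) equals
$$\sum_{j<J\le j'}\pi(j)\pi(j')\bigl(H(j')-H(j)\bigr).$$
By Lemma 1(b), its absolute value is at most
$$\kappa_{\ell+1}\sum_{j<J\le j'}\pi(j)\pi(j')(j'-j)=\kappa_{\ell+1}\sum_{j<J}\pi(j)\Bigl(\frac M2-j\Bigr)=\kappa_{\ell+1}\frac{J\pi(J)}2 .\qquad∎$$

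Next we check that the shares are feasible, and that a higher report never lowers a player's share.

**Lemma 3.** *For every $v$, the shares $p_i^\ell(v)$ are nonnegative, $\sum_ip_i(v)=1$, and $p_i(v)\le5/\lambda_L+1/n$. Moreover, $p_i$ is nondecreasing in $v_i$.*

*Proof.* When Step 2 applies, $c_\ell\le2\lambda_\ell$, and so $s_\ell(c_\ell)\ge1/(2\lambda_\ell)$. By Lemma 2, the net amount exchanged by a member of $S_\ell$ has absolute value at most
$$2\lambda_\ell\,\frac{\kappa_{\ell+1}}{q_\ell\lambda_\ell}\le4\kappa_{\ell+1}=\frac{\alpha_\ell}{8\lambda_\ell}\le\frac14\alpha_\ell s_\ell(c_\ell). \tag{3}$$
The remainder in Step 3 is nonnegative because $t\varphi(t)\le1$. Hence all shares are nonnegative, and those of level $\ell$ sum to $\alpha_\ell$. The upper bound follows from (3) and $s_\ell\le4/\lambda_L$.

As $v_i$ increases, $p_i$ changes only when $i$ enters some set $S_\ell$. Only levels $\ell$ and $\ell-1$ are affected. Let $M$ be the number of other players in $S_\ell$.

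Since $s_\ell$ is decreasing, $(M+1)s_\ell(M+1)-Ms_\ell(M)\le s_\ell(M+1)$. Together with (3), this shows that $p_i^\ell$ increases by at least $(\frac34-\frac1n)\alpha_\ell s_\ell(M+1)$.

If $\ell\ge1$, only the exchange changes at level $\ell-1$. By (3), the decrease there is at most
$$\tfrac12\alpha_{\ell-1}s_{\ell-1}(c_{\ell-1})\le\tfrac12\alpha_\ell s_\ell(M+1).$$
Here we used $\alpha_{\ell-1}\le\alpha_\ell$, $c_{\ell-1}\ge M+1$, and $s_{\ell-1}\le s_\ell$. The last inequality holds because $t\varphi(t)$ is nondecreasing. Since $n\ge4$, the total change is nonnegative. ∎

The main step is to bound an honest player's utility from below by an affine function of the opponents' counts. No attack can change the mean of such a function.

**Lemma 4.** *Fix any $v_{-i}$, and let $M_\ell$ be the number of opponents of $i$ in $S_\ell$. Then*
$$m\int_0^1\theta\,p_i(\theta,v_{-i})\,d\theta\ \ge\ \sum_{\ell=0}^LA_\ell(M_\ell).$$

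*Proof.* Let $U_\ell=m\int_0^1\theta\,p_i^\ell(\theta,v_{-i})\,d\theta$, and put $M_{L+1}=0$. We claim that
$$U_\ell\ge T_\ell F_\ell(M_\ell)-H_{\ell+1}(M_{\ell+1}). \tag{4}$$
Since $T_\ell F_\ell=A_\ell+H_\ell$, the right sides of (4) sum to $\sum_\ell A_\ell(M_\ell)+H_0(M_0)$. The lemma then follows from $H_0\ge0$.

To prove (4), write $\lambda=\lambda_\ell$, $M=M_\ell$ and $J=M_{\ell+1}$. We discard the share from Step 3. The rest is nonnegative by (3), and the player's value is at least $q_\ell$ when she belongs to $S_\ell$.

*Case 1: $\ell=L$.* There are no exchanges, so $U_L\ge\alpha_Lq_Lf_L(M)=F_L(M)\ge T_LF_L(M)$.

*Case 2: $\ell<L$ and $M<2\lambda$.* Write $b=b_{\ell,M}$. With probability $\delta_\ell/2$ the player belongs to $S_{\ell+1}$ and receives $(M-J)b(J+1)/(q_\ell\lambda)$ in Step 2. With the same probability she belongs to $S_\ell\setminus S_{\ell+1}$ and passes $Jb(J)/(q_\ell\lambda)$. By Lemma 2,
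$$U_\ell\ge\alpha_\ell q_\ell f_\ell(M)+\tfrac12\bigl[(M-J)b(J+1)-Jb(J)\bigr]=F_\ell(M)-H_{\ell+1}(J).$$
Lemma 1(c) now gives (4).

*Case 3: $\ell<L$ and $M\ge2\lambda$.* The player takes part in no exchange, so $U_\ell\ge\alpha_\ell q_\ell f_\ell(M)$. Let $r=\lambda+d_\ell$. Then $r\le5\lambda/4\le5M/8$ and $r+1\le3\lambda/2$. Since $f_\ell(x)=\lambda/(x+1)$ for $x\ge r-1$,
$$f_\ell(M)-T_\ell f_\ell(M)=\frac{\lambda(M-r)(M+1-r)}{r(r+1)(M+1)}\ge\frac8{15\lambda}\cdot\frac{3M}8\cdot\frac38\ge\frac M{14\lambda}.$$

Write $\kappa=\kappa_{\ell+1}$. Lemma 1(b) gives $H_{\ell+1}(x)\le\kappa(x+\lambda/2)$. As $BH_{\ell+1}$ is convex,
$$T_\ell BH_{\ell+1}(M)\le BH_{\ell+1}(M)\le\kappa(M+\lambda)/2\le\kappa M .$$
Finally, $\alpha_\ell q_\ell\ge16\lambda\kappa$, and therefore
$$U_\ell\ge\alpha_\ell q_\ell T_\ell f_\ell(M)+\kappa M\ge T_\ell F_\ell(M).$$
Since $H_{\ell+1}\ge0$, this proves (4). ∎

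Under every attack $\mathrm EM_\ell=\lambda_\ell$, so the bound of Lemma 4 has mean $\sum_\ell A_\ell(\lambda_\ell)$. We estimate this number using auxiliary Poisson variables.

**Lemma 5.** *We have*
$$\sum_{\ell=0}^LA_\ell(\lambda_\ell)\ \ge\ 1-\sum_{\ell=0}^L\alpha_\ell(1-q_\ell)-\frac{17}{\lambda_0}-2e^{-\lambda_L/16}.$$

*Proof.* Let $Z_\ell$ be Poisson with mean $\lambda_\ell$, and put $Z_{L+1}=0$. Let $\varepsilon_\ell=\mathrm E(F_\ell-T_\ell F_\ell)(Z_\ell)$. Poisson thinning gives $\mathrm E\,BH_{\ell+1}(Z_\ell)=\mathrm EH_{\ell+1}(Z_{\ell+1})$. Taking expectations in (1), we get
$$A_\ell(\lambda_\ell)=\alpha_\ell q_\ell\,\mathrm Ef_\ell(Z_\ell)+\mathrm EH_{\ell+1}(Z_{\ell+1})-\mathrm EH_\ell(Z_\ell)-\varepsilon_\ell .$$
The middle terms telescope, so
$$\sum_\ell A_\ell(\lambda_\ell)=\sum_\ell\alpha_\ell q_\ell\,\mathrm Ef_\ell(Z_\ell)-\mathrm EH_0(Z_0)-\sum_\ell\varepsilon_\ell . \tag{5}$$

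We use two standard facts about a Poisson variable $Z$ with mean $\lambda\ge1$:
$$\mathrm E(Z-\lambda)^4=\lambda+3\lambda^2\le4\lambda^2,\qquad \Pr[|Z-\lambda|\ge t]\le2e^{-t^2/(4\lambda)}\quad(0\le t\le\lambda).$$

Since $\frac{\lambda}{x+1}\Pr[Z=x]=\Pr[Z=x+1]$, we have
$$\mathrm Ef_\ell(Z_\ell)\ge\Pr[Z_\ell\ge\lambda_\ell/2]\ge1-2e^{-\lambda_L/16}.$$
Lemma 1(b) gives $\mathrm EH_0(Z_0)\le8/\lambda_0$. Lemma 1(c) and the Cauchy–Schwarz inequality give
$$\varepsilon_\ell\le\frac{16}{\lambda_\ell^2}\cdot2\lambda_\ell\cdot\sqrt2\,e^{-2(\ell+1)}\le\frac{46}{\lambda_0}\,2^\ell e^{-2(\ell+1)}.$$
Hence $\sum_\ell\varepsilon_\ell\le9/\lambda_0$. Substituting these bounds in (5) proves the lemma. ∎

We can now choose the parameters and handle several goods.

**Theorem 2 (Cascade).** *There is an absolute constant $C$ such that, for all $n$, $k$ and weights, some fair and truthful decision function $g$ satisfies*
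$$G(g)\ge\frac Wn\Bigl(1-C\Bigl(n^{-2/3}+\frac{\bar k}n\Bigr)\Bigr).$$

*Proof.* For each $h=1,\dots,k$ we construct a probability vector $p^{(h)}(v)$. It is symmetric in the players, its entries are at most $1/h$, and $p_i^{(h)}$ is nondecreasing in $v_i$. Under every attack it satisfies
$$\mathrm E\bigl[\theta_i\,p_i^{(h)}(\theta_i,v_{-i})\bigr]\ge\frac1n\Bigl(1-C'\Bigl(n^{-2/3}+\frac hn\Bigr)\Bigr), \tag{6}$$
where $C'$ is an absolute constant.

Let $n_0$ be a sufficiently large absolute constant. If $n<n_0$ or $h>n/30$, take $p_i^{(h)}=1/n$. The utility is $1/(2n)$, so (6) holds for large enough $C'$.

Otherwise, use Algorithm 1 with $\lambda_L=\max\{\lceil n^{1/3}\rceil,10h\}$ and the least $L\ge0$ for which $\lambda_0\ge n^{2/3}$. Then $L\le\log_2n$ and $\lambda_0\le\max\{2n^{2/3},\lambda_L\}\le n/3$. Both $\max_\ell d_\ell/\lambda_\ell$ and $\sum_{\ell<L}\alpha_\ell$ are $O(n^{-1/6}\sqrt{\log n})$, so the parameters are admissible. Lemma 3 gives monotonicity and $p_i^{(h)}\le\frac1{2h}+\frac1n\le\frac1h$.

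If $L\ge1$, then $\lambda_0<2n^{2/3}$, and
$$\sum_{\ell<L}\alpha_\ell\delta_\ell=\frac{2048}m\sum_{\ell=1}^Ld_\ell=O\Bigl(\frac{\sqrt{\lambda_0}}n\sum_{\ell\ge1}\sqrt{\ell+1}\;2^{-\ell/2}\Bigr)=O(n^{-2/3}).$$
For every $L$ we have $\alpha_L\delta_L=O(n^{-2/3}+h/n)$. The last two terms in Lemma 5 are $O(n^{-2/3})$. Lemmas 4 and 5 thus give (6).

*The decision function.* Define
$$y(v)=\sum_{h=1}^k(w_h-w_{h+1})\,h\,p^{(h)}(v).$$
Its coordinates sum to $W$, and any $j$ of them sum to at most
$$\sum_h(w_h-w_{h+1})\min\{j,h\}=w_1+\dots+w_j .$$
By Rado's theorem [16], a vector with these two properties is a convex combination of the permutations of $(w_1,\dots,w_n)$. Hence some lottery over assignments has expected weights $y(v)$.

The vector $y(v)$ takes finitely many values. We choose one lottery for each value and average over all relabelings of the players. This gives a symmetric decision function $g$ with the same $y$. Its guarantee follows from (6), since
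$$\sum_h(w_h-w_{h+1})h^2=\sum_j(2j-1)w_j\le2\bar kW .$$

*Fairness.* Under independent strategies, the tested reports are independent and uniform. All goods are assigned and $g$ is symmetric, so each player receives each good with probability $1/n$.

*Truthfulness.* Fix the behavior of the opponents, and let $P(t)=\mathrm E\,y_i(t,v_{-i})$. This function is nondecreasing. Under any strategy of a player acting alone, $(\theta_i,v_i)$ has uniform marginals and is independent of $v_{-i}$. The rearrangement inequality gives $\mathrm E[\theta_iP(v_i)]\le\mathrm E[\theta_iP(\theta_i)]$. ∎

We turn to the impossibility result. An attack that works against every decision function must avoid revealing who the honest player is. We therefore reduce the fluctuations of the number of high reports using a density that varies slowly.

**Lemma 6.** *Let $0<\delta,\rho\le1/2$, and suppose that every type at most $1-\delta$ has value at most $1-\rho$. Then every decision function satisfies*
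$$G(g)\le\frac Wn\Bigl(1-\tfrac12(1-\delta)^2(1-2n\delta\rho^2)\sin\rho\,\sin2\rho\Bigr).$$

In Definition 1 the value equals the type, so we may take $\rho=\delta$. The general form is used in Theorem 4.

*Proof.* Let $\mathbf i=\sqrt{-1}$, $z=1-\delta+\delta e^{2\mathbf i\rho}$ and $\beta=|z|^{n-2}$. Since $|z|^2=1-4\delta(1-\delta)\sin^2\rho$, Bernoulli's inequality gives
$$1\ge\beta\ge|z|^n\ge1-2n\delta\rho^2 .$$
Choose $\zeta$ of modulus one with $\zeta z^{n-2}=\beta e^{-\mathbf i\rho}$. For all integers $x$, define
$$\psi(x)=1+\tfrac14\bigl(\mathrm{Re}(\zeta e^{2\mathbf i\rho x})-\beta\cos\rho\bigr).$$
Then $\psi\ge1/2$ and $|\psi(x)-\psi(x-1)|\le\rho/2$. Consequently,
$$(1-\rho)\psi(x)\le\psi(x-1). \tag{7}$$
If $X\sim\mathrm{Bin}(n-2,\delta)$, then $\mathrm Ee^{2\mathbf i\rho X}=z^{n-2}$. Hence, for every integer $j$,
$$\mathrm E\,\psi(X+j)=1+\tfrac\beta4\bigl(\cos((2j-1)\rho)-\cos\rho\bigr). \tag{8}$$

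Call a report *high* if it exceeds $1-\delta$, and let $Y_{-i}$ count the high coordinates of $v_{-i}$. The right side of (8) equals $1$ for $j=0$ and $j=1$. So integrating $\psi(Y_{-i})$ over all but one coordinate of $v_{-i}$ always gives $1$. Thus $\psi(Y_{-i})$ is the density of an attack on $i$.

Add the utilities of the $n$ players, each under the attack on her. This gives
$$nG(g)\le\int_{[0,1]^n}\sum_iv_i\,\psi(Y_{-i})\,y_i(v)\,dv .$$
Let $Y$ count all the high coordinates of $v$. If $v_i$ is high, then $v_i\psi(Y_{-i})\le\psi(Y-1)$. Otherwise $v_i\psi(Y_{-i})\le(1-\rho)\psi(Y)$, and (7) gives the same bound. Since $\sum_iy_i\le W$,
$$nG(g)\le W\,\mathrm E\,\psi(Y-1),\qquad Y\sim\mathrm{Bin}(n,\delta).$$

Write $Y-1=X+j$, where $j\in\{-1,0,1\}$ is independent of $X$ and equals $-1$ with probability $(1-\delta)^2$. By (8),
$$\mathrm E\,\psi(Y-1)=1-\tfrac\beta4(1-\delta)^2(\cos\rho-\cos3\rho).$$
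The identity $\cos\rho-\cos3\rho=2\sin\rho\sin2\rho$ completes the proof. ∎

**Theorem 3 (Price of collusion).** *For all $n$, $k$ and weights,*
$$\max\Bigl\{\frac{n^{-2/3}}{20},\ \frac{\bar k}{n+1}\Bigr\}\ \le\ 1-\frac{nG^*}W\ \le\ C\Bigl(n^{-2/3}+\frac{\bar k}n\Bigr).$$
*If $\bar k\le n^{1/3}/40$, the price of collusion is $\Theta(n^{-2/3})$, with absolute constants. In particular, this holds for every fixed $k$ as $n\to\infty$.*

*Proof.* The upper bound is Theorem 2. The bound $\bar k/(n+1)$ restates $G^*\le u^*$.

For the remaining bound, apply Lemma 6 with $\delta=\rho=n^{-1/3}/2<0.4$. Then $1-2n\delta\rho^2=3/4$, $(1-\delta)^2\ge0.36$, and $\sin\delta\sin2\delta\ge1.7\delta^2$. The loss is at least $0.22\,\delta^2\ge n^{-2/3}/20$.

If $\bar k\le n^{1/3}/40$, it follows that
$$\frac{n^{-2/3}}{40}\le\frac nW(u^*-G^*)\le2Cn^{-2/3}.$$
Since $1/2\le nu^*/W\le1$, the last claim follows. ∎

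Richer messages do not avoid Lemma 6. Suppose that each player is meant to send a randomized function of her type, and that the test checks only the distribution of her own messages. Composing these functions with the allocation rule gives a decision function. The opponents can then draw fictitious types from our attack and send the corresponding messages. Discarding goods does not help either, because the proof uses only $\sum_iy_i\le W$.

FEDoR handles other value distributions by reporting quantiles. We show that the optimal exponent depends on the original distribution. Let a player of type $\theta$ have value $Q(\theta)$, and replace the factor $\theta_i$ by $Q(\theta_i)$ in Definition 2.

**Theorem 4 (Other value distributions).** *Suppose there is one good, of weight 1. Fix $\gamma>1/2$, constants $a,a'>0$, and a nondecreasing $Q:[0,1]\to[0,1]$ with*
$$ax^\gamma\le1-Q(1-x)\le a'x^\gamma\qquad(0\le x\le1).$$
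*Then $1-nG^*=\Theta\bigl(n^{-2\gamma/(2\gamma+1)}\bigr)$ as $n\to\infty$.*

*Proof.* The proof of Lemma 6 uses only that values lie in $[0,1]$ and satisfy its hypothesis. Apply it with $\delta=\frac12n^{-1/(2\gamma+1)}$ and $\rho=a\delta^\gamma$. Taking $x=1$ in the assumption shows that $a\le1$, so $2n\delta\rho^2\le1/2$. The loss is therefore $\Omega(\rho^2)$, as required.

Lemmas 1–5 use only three facts about values and $q_\ell$: values are nonnegative, $1/2\le q_\ell\le1$, and types above $1-\delta_\ell$ have value at least $q_\ell$. They therefore hold with $q_\ell=Q(1-\delta_\ell)$.

Take $\lambda_L=\lceil n^{(2\gamma-1)/(2\gamma+1)}\rceil$ and the least $L$ with $\lambda_0\ge n^{2\gamma/(2\gamma+1)}$. These parameters are admissible for large $n$, since $\delta_0\to0$, $L=O(\log n)$, and $\lambda_L$ grows polynomially. Moreover,
$$\sum_\ell\alpha_\ell(1-q_\ell)=O\Bigl(\delta_L^\gamma+\frac{\delta_0^\gamma}{\sqrt{\lambda_0}}\sum_{\ell\ge0}\sqrt{\ell+2}\;2^{-\ell(\gamma-1/2)}\Bigr)=O\bigl(n^{-2\gamma/(2\gamma+1)}\bigr).$$
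The other error terms in Lemma 5 satisfy the same bound. Lemma 4 completes the proof. ∎

Without collusion, the expected highest value is $1-\Theta(n^{-\gamma})$. This loss has smaller order when $\gamma>1/2$, so the loss in Theorem 4 is due to collusion.

Finally, we remove the perfect test from the guarantee of Theorem 2, using quotas as in [2]. The thresholds of Cascade divide $[0,1]$ into finitely many intervals $I$, and the decision depends only on the interval of each report. Give each player $R$ tickets, with the number for interval $I$ within $1$ of $R|I|$. Each report consumes a ticket for its interval. If none is left, the report is moved to an interval for which the player still has a ticket.

**Theorem 5 (Finitely many rounds).** *Fix $n$ and the weights, and run Cascade with tickets for a known number $R$ of rounds. Suppose the opponents coordinate and use the whole history, but do not see the honest player's current or future types. Her expected total utility is at least*
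$$R\,\frac Wn\Bigl(1-C\Bigl(n^{-2/3}+\frac{\bar k}n\Bigr)\Bigr)-O(\sqrt R),$$
*where the last constant depends on $n$ and the weights.*

*Proof.* Let $D$ be the largest deviation, over times $t\le R$ and intervals $I$, between $t|I|$ and the number of her first $t$ types that lie in $I$. Doob's maximal inequality gives $\mathrm ED=O(\sqrt R)$. None of her reports is moved up to time $R-(D+1)/\min_I|I|$. Moving her reports therefore costs her $O(\sqrt R)$ in expectation.

In each round, her type is independent of the tickets used by the opponents. We apply Lemma 4 to each nonconstant $p^{(h)}$, with her report left unmoved. Every opponent uses all her tickets, so the sum of each count $M_\ell$ over the rounds is $R\lambda_\ell+O(1)$ on every path. The affine bounds thus sum to $R\sum_\ell A_\ell(\lambda_\ell)+O(1)$. Each constant $p^{(h)}$ yields $1/(2n)$ per round, as before. The estimates in the proof of Theorem 2 now give the result. ∎

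## Discussion

Ranking the reports is efficient under independence, but it can protect an honest player poorly against coordination. For a fixed number of goods, changing only the decision function reduces the relative loss to order $n^{-2/3}$. To improve this order, a mechanism has to leave the class considered here, for example by monitoring joint behavior across rounds as in [9–11].

Our results determine orders of growth. The constants in Cascade are not optimized and are far too large for practical values of $n$. We do not know whether $n^{2/3}(1-G^*/u^*)$ converges for one good. When $\bar k$ is much larger than $n^{1/3}$, Theorem 3 still gives the order of the distance from $G^*$ to $W/n$. In that range it does not separate the loss due to collusion from the loss due to competition.

Cascade protects honest players, but we do not claim that a coalition gains nothing. Exact fairness is proved only for independent strategies, and exact truthfulness only with the perfect test. A natural next step is to determine the price of collusion when the GoF test is applied to pairs or triples of players.
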